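# The Price of Unknown Links in Cooperative Gradient Coding: Converses for Arbitrary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding, $M$ clients exchange their updates once over links that fail independently with probability $q$. Each client then sends one message to a server that wants the sum. A client has at most $s$ neighbors and does not know which updates the other clients received. We prove converses for this network that hold for every code, linear or not, and every block length. For independent uniform updates from a large alphabet and fixed $q$, exact recovery requires a per-client uplink load $\Omega(s^{-2/3}\log^{-4/3}s)$ on every topology. Clients that know the link states need only $O(1/s)$ once $s\gg\log M$. For independent Gaussian updates, the rate needed for a normalized error $\Delta\in[1/M,1/3]$ grows at least as $\Delta^{-1/3}$, up to logarithmic factors. When a fixed number of clients with reliable uplinks listen to everyone, we determine the rate–distortion function exactly in the limit $M\to\infty$. It is that of the quadratic Gaussian CEO problem.

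## I. Introduction

In federated learning (FL), a parameter server (PS) needs the sum of the clients' updates, but wireless outages keep some updates from arriving. Semi-decentralized FL lets clients relay for one another [2]. Weng, Li, Xiao and Skoglund [1] combined relaying with gradient coding (GC) [3]. Their cooperative gradient coding (CoGC) recovers the exact sum with no advance information about connectivity. They computed its outage probability, and a further code for the network was given in [4]. These works leave open how much uplink communication the task requires.

The answer is known when the encoders know who holds what. Communication-efficient GC shortens each message in proportion to the replication of the data [5], and the optimal linear cost is known for every placement [6]. Work on hierarchical aggregation does allow first-hop failures, but it either announces the failure pattern to the relays [7], [8] or lets the relays communicate with each other [9]. In CoGC the placement is created by fading, and each client sees only its own part of it. We call such a code *blind*.

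Can a blind code match an informed one? Cut-set bounds apply to both kinds, so they cannot separate them. A bound for linear codes would not settle the question either, because nonlinear network codes can beat linear ones [10]. To our knowledge, no converse beyond the cut-set bound was known for this network.

This paper makes the following contributions.

- We prove that for independent uniform updates, every blind code that recovers the sum exceeds the cut-set load by a factor $\Omega((qs/\log^4 s)^{1/3})$ when $qs\gg\log^4s$. Consider full cooperation with fixed $q$ and messages the size of one update. The PS then needs $M^{1/3-o(1)}$ working uplinks, whereas $O(\log M)$ suffice for informed clients.
- We prove a lossy converse for independent Gaussian updates. For a fixed number of reliable uplinks and $M\to\infty$, we find the exact rate–distortion function and show that compressing plain partial sums is optimal.
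- We introduce a screening lemma, which gives the two general converses. It supplies side information that depends only weakly on each update, yet makes the messages of blind clients nearly independent.

We do not prove that the exponent $1/3$ is optimal. For exact recovery with fixed $q$, the optimal load remains undetermined.

## II. Preliminaries and System Model

### A. Semi-Decentralized Network

Client $m\in[M]$ holds an update $X_m$. We write $X=(X_1,\dots,X_M)$, $X_T=(X_c)_{c\in T}$, and $X_{-T}$ for the remaining updates. Information is measured in nats. Client $m$ listens to a fixed set $\mathcal N_m\ni m$ with $|\mathcal N_m|\le s+1\le M$. This covers the cyclic topology of [1]. The case $s=M-1$ allows full cooperation. We make three assumptions.

- **A.1** The updates are independent.
- **A.2** Each device-to-device (D2D) link fails with probability $q\in(0,1)$, and each uplink fails with probability $q_b$. Failures are independent of each other and of $X$. Client $m$ obtains $X_{S_m}$, where $S_m$ consists of $m$ and the neighbors it heard.
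- **A.3** Client $m$ sends $Y_m=f_m(S_m,X_{S_m})$ from a finite alphabet $\mathcal Y_m$. The measurable map $f_m$ is arbitrary.

### B. Observations and Uplink Load

We give the PS all link states for free. It observes $O=(O_1,\dots,O_M)$, where $O_m$ consists of $S_m$ and either $Y_m$ or an erasure symbol. The expected amount delivered is
$$\Lambda=(1-q_b)\sum_m\ln|\mathcal Y_m|\ \ge\ \sum_m I(X;O_m).\tag{1}$$

Coding on the D2D links cannot help, since a working link already delivers the whole update. Private or shared randomness can be revealed to the PS and fixed. Our converses therefore cover both.

### C. Gradient Coding Benchmarks

For exact recovery, let the updates be uniform on a finite abelian group $G$. Put $H_0=\ln|G|$ and $Z=\sum_mX_m$. The *load* is $R=\Lambda/(MH_0)$, and the *outage probability* $P_O$ is the probability that the PS fails to output $Z$. Quantized updates are included, because an integer sum determines the corresponding modular sum.

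Each update must be carried by the clients that listen to it. This gives the cut-set bound $R\ge(1-o(1))/(s+1)$ as $P_O\to0$. The following constructions adapt the ideas of [1], [5], [6] and serve as benchmarks.

**Lemma 1.** *Let $G=\mathbb F^d$, where $\mathbb F$ is a finite field and $|\mathbb F|,d\ge M$.*

*(a) Suppose that the clients know all link states and $(1-q)(1-q_b)s\ge16\ln M$. Then the cyclic topology admits $R\le4/((1-q)s)$ with $P_O\le1/M$.*

*(b) Let $q\le1/2$ and $w=\lfloor\min\{s,1/q\}/2\rfloor$. If $(1-q_b)w\ge64\ln M$, then some topology admits a blind code with $R\le16/w$ and $P_O\le1/M$.*

*Proof.* (a) Put $r=\lceil(1-q)(1-q_b)s/2\rceil$. By the Chernoff bound, with probability at least $1-1/M$ every update reaches $r$ clients with working uplinks. Split each update into $r$ pieces of length $\lceil d/r\rceil\le2d/r$, and give client $m$ a Vandermonde column $a_m\in\mathbb F^r$. Expand $X_c=\sum_ma_m\otimes y_{mc}$ over $r$ such clients. Client $m$ sends $Y_m=\sum_cy_{mc}$, and then $Z=\sum_ma_m\otimes Y_m$.

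(b) Form groups with sizes in $[w,2w)$. A client hears its entire group with probability at least $1/4$. If it does, it sends its symbol of a Reed–Solomon encoding of the group sum, with dimension $\lceil(1-q_b)w/8\rceil$. By the Chernoff bound, each group fails with probability at most $M^{-2}$. ∎

## III. Screening by Low-Influence Side Information

A variable is *generated from* $A$ if it is a function of $A$ and fresh independent randomness. For finite-valued $V$ and $W$, define the *influence*
$$\iota(V)=\sum_{c=1}^MI(V;X_c\mid X_{-c}),\qquad \iota(W\mid V)=\sum_{c=1}^MI(W;X_c\mid X_{-c},V).$$
The chain rule gives $\iota(V,W)=\iota(V)+\iota(W\mid V)$. Since conditioning reduces entropy,
$$\iota(W\mid V)\le\iota(W)\quad\text{if $V$ and $W$ are independent given $X$.}\tag{2}$$

**Lemma 2 (screening).** *Assume A.2–A.3. Let $U$ be generated from $X$, with $I(U;X)<\infty$. Let $\lambda,\eta>0$, and let $\ell\ge1$ be an integer. There is a finite-valued $V^*$, generated from $X$, such that*
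$$\iota(V^*)\le\frac{64\,\ell^4}{q\lambda^2}\,I(U;X)\tag{3}$$
*and, for every client $m$,*
$$I(U;O_m\mid V^*)\le\lambda\,I(X;O_m)+2^{-\ell}I(U;X_{\mathcal N_m}\mid V^*)+4\eta.\tag{4}$$

The proof is in Appendix C. Blindness enters through the requirement that $U$ and $O_m$ be independent given $X$.

We apply the lemma with $U$ consisting of the target and a second run of the network on the same updates. By (4), the actual messages add little about the target once $V^*$ is known. By (3), $V^*$ says little about a target that is sensitive to every update.

The proof draws on several known ideas. Conditionally independent copies are the device behind non-Shannon inequalities [11], [12]. Our averaging over erasure rates is the area theorem [13]. Austin [14] uses the functional $\iota$ when decomposing measures by conditioning. Auxiliary variables that decouple encoders appear in [15]. The new step is a recursion over nested random sets, in which messages are traded for side information of small influence.

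## IV. Performance Analysis

### A. Outage Analysis

**Theorem 1.** *Assume A.1–A.3, with updates uniform on a finite abelian group $G$. Put*
$$\ell=\lceil3\log_2(s+1)\rceil,\qquad\Gamma=\left(\frac{\ell^4(s+1)^2}{q}\right)^{1/3}.$$
*Every code on every topology satisfies*
$$1-P_O-\frac{\ln2}{H_0}\ \le\ \frac{I(Z;O)}{H_0}\ \le\ 8\Gamma\Big(R+\frac1M\Big)+\frac1{s+1}.\tag{5}$$

The proof is in Appendix A. If $qs/\log^4s\to\infty$, then $\Gamma/M\to0$. If also $|G|\to\infty$, then (5) becomes
$$R\ge\frac{1-P_O-o(1)}{8(s+1)}\left(\frac{q(s+1)}{\ell^4}\right)^{1/3}.$$
In this regime $P_O\to1$ whenever $R=o(1/\Gamma)$.

**Corollary 1.** *In the setting of Theorem 1, let $s,|G|\to\infty$ and require $P_O\le1/2$.*

1. *For fixed $q$, every blind code has $R=\Omega(s^{-2/3}\log^{-4/3}s)$.*
2. *Let $q$ be fixed, $s=M-1$ and $|\mathcal Y_m|\le|G|$. Then the expected number $(1-q_b)M$ of working uplinks must be $\Omega(M^{1/3}\log^{-4/3}M)$.*
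3. *Let $s=M-1$ and $q=s^{-\theta}$, with $\theta>0$ and $q_b<1$ fixed, and let $G$ be as in Lemma 1. A blind code with load $s^{-1+o(1)}$ exists if and only if $\theta\ge1$.*

*Proof.* Items 1 and 2 follow from (5), using $R\le1-q_b$ for item 2. For $\theta<1$, (5) gives $R\ge s^{-(2+\theta)/3-o(1)}$. For $\theta\ge1$, Lemma 1(b) gives $R=O(1/s)$. ∎

**Remark 1.** By Lemma 1(a), informed clients need only $O(\log M)$ working uplinks in item 2. In item 3, the achieving code uses the rule of [1] that a client stays silent unless it hears all its neighbors. With shortened messages, that rule thus attains the cut-set exponent for exactly those $\theta$ for which any code does.

### B. Distortion Analysis

Now let $X_m\sim\mathcal N(0,I_d)$ and $Z=M^{-1/2}\sum_mX_m$. The distortion of an estimate $\hat Z$ is $\mathbb E|Z-\hat Z|^2/d$. The total rate is $D=\Lambda/d$.

**Theorem 2.** *Assume A.1–A.3 with Gaussian updates, on any topology. Suppose that at most $n$ clients have $|\mathcal Y_m|>1$. Let $1/M\le\Delta\le1/3$ and $\ell=\lceil\log_2(n/\Delta)\rceil$. Every code with distortion at most $\Delta$ satisfies*
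$$D\ge\frac1{140}\left(\frac{q}{\ell^4\Delta}\right)^{1/3}.$$

The proof is in Appendix B.

**Remark 2.** For fixed $q$ and reliable uplinks, informed clients with full cooperation need only $D=O(\log^2(1/\Delta))$. Take $n=O(\log(1/\Delta))$ clients, with $q^n\le\Delta/2$. Assign each update to the first of them that heard it, and quantize each partial sum to distortion $\Delta/(2n)$.

For a fixed number of uplinks, the blind trade-off can be found exactly.

**Theorem 3.** *Assume A.1–A.3 with Gaussian updates. Fix $n$, $D>0$ and $q=1-p$. Suppose that only clients $1,\dots,n$ transmit, that they listen to all clients, and that $q_b=0$. Let $\Delta_M(D)$ be the infimum of the distortion over all $d$ and all codes of total rate at most $D$. As $M\to\infty$, $\Delta_M(D)$ converges to the unique solution $\Delta\in(q/(q+np),1)$ of*
$$D=D_n(\Delta):=\frac12\ln\frac1\Delta-\frac n2\ln\left(1-\frac q{np}\Big(\frac1\Delta-1\Big)\right).\tag{6}$$
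*The limit is approached by codes in which each client compresses only the sum of the updates it heard.*

The proof is in Appendix E.

**Remark 3.** Formula (6) is the sum rate of the quadratic Gaussian CEO problem with $n$ agents and signal-to-noise ratio $p/q$ [16], [17]. As $n\to\infty$, it tends to $\frac12\ln\frac1\Delta+\frac q{2p}(\frac1\Delta-1)$. FL has been modeled as a CEO problem by assuming that local gradients are independently corrupted copies of a global one [18]. Here the clients hold noiseless overlapping data, so the CEO converse does not apply. The effective noise comes from their ignorance of each other's links.

## V. Conclusion

With one round of D2D exchange over independently failing links, ignorance of the link states has a cost that no code can remove. For exact recovery of independent uniform updates at a fixed failure probability, the load exceeds the cut-set bound by a factor polynomial in $s$. For Gaussian updates and a fixed number of reliable uplinks, the limiting trade-off is the CEO function. Two questions remain open: the optimal load for exact recovery, and whether (6) persists when $n$ grows with $M$.

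## References

[1] S. Weng, C. Li, M. Xiao, and M. Skoglund, "Cooperative gradient coding for semi-decentralized federated learning," arXiv:2404.00780, 2024.

[2] R. Saha, M. Yemini, E. Ozfatura, D. Gündüz, and A. Goldsmith, "ColRel: Collaborative relaying for federated learning over intermittently connected networks," *NeurIPS Workshop on Federated Learning*, 2022.

[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[4] S. Weng, M. Xiao, C. Ren, and M. Skoglund, "Coded cooperative networks for semi-decentralized federated learning," arXiv:2406.19002, 2024.

[5] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[6] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[7] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," arXiv:2105.02919, 2021.

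[8] M. N. Krishnan, A. Thomas, and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," arXiv:2311.14116, 2023.

[9] Q. Lu, J. Cheng, W. Kang, and N. Liu, "Capacity of hierarchical secure coded gradient aggregation with straggling communication links," arXiv:2412.11496, 2024.

[10] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, 2005.

[11] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[12] F. Matúš, "Infinitely many information inequalities," *ISIT*, 2007.

[13] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[14] T. Austin, "Measure concentration and the weak Pinsker property," arXiv:1705.00302, 2017.

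[15] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, 2008.

[16] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[17] V. Prabhakaran, D. Tse, and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *ISIT*, 2004.

[18] N. Zhang, M. Tao, and J. Wang, "Sum-rate-distortion function for indirect multiterminal source coding in federated learning," arXiv:2101.08696, 2021.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[20] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, 2010.

## Appendix A: Proof of Theorem 1

The first inequality in (5) is Fano's inequality.

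For the second, let $O'$ be a second run of the code on the same $X$ with fresh link states, and put $U=(Z,O')$. The components of $U$ are independent given $X$, so (1) gives $I(U;X)\le(1+MR)H_0$. Take $V^*$ from Lemma 2.

Let $m\notin\mathcal J\subseteq[M]$. Replacing $O_{\mathcal J}$ by $O'_{\mathcal J}$ preserves its joint law with $(Z,O_m,V^*)$. Hence
$$I(Z;O_m\mid O_{\mathcal J},V^*)\le I(Z,O_{\mathcal J};O_m\mid V^*)=I(Z,O'_{\mathcal J};O_m\mid V^*)\le I(U;O_m\mid V^*).\tag{7}$$

Fix $c$ and let $\mathcal F=\{m:c\notin\mathcal N_m\}$. Then $O_{\mathcal F}$ is generated from $X_{-c}$, which is independent of $Z$. Therefore
$$I(Z;V^*,O_{\mathcal F})\le I(Z;V^*,X_{-c})=I(X_c;V^*\mid X_{-c}).$$
Adding the remaining observations one at a time and using (7) gives
$$I(Z;O)\le I(X_c;V^*\mid X_{-c})+\sum_{m:\,c\in\mathcal N_m}I(U;O_m\mid V^*).$$

Average over $c$, noting that each $m$ occurs for at most $s+1$ values of $c$. Apply (3), (4) and $I(U;X_{\mathcal N_m}\mid V^*)\le(s+1)H_0$, and let $\eta\to0$. We obtain
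$$\frac{I(Z;O)}{H_0}\le\frac{64\ell^4}{q\lambda^2}\Big(R+\frac1M\Big)+(s+1)\lambda R+(s+1)^22^{-\ell}.$$
With $\lambda=4\Gamma/(s+1)$, both $64\ell^4/(q\lambda^2)$ and $(s+1)\lambda$ equal $4\Gamma$. The last term is at most $1/(s+1)$. ∎

## Appendix B: Proof of Theorem 2

Put $k=\lceil2\Delta M\rceil$ and $\delta=k/M\in[2\Delta,3\Delta]$. Let $Z^+=Z+\sqrt\delta\,N$, where $N$ is an independent standard Gaussian vector. Let $U=(Z^+,O')$, with $O'$ as in Appendix A.

The Gaussian rate–distortion bound and (1) give $D\ge\frac12\ln(1/\Delta)$. Thus $I(Z^+;X)=\frac d2\ln(1+1/\delta)\le Dd$, and $I(U;X)\le2Dd$.

Take $V^*$ from Lemma 2. Inequality (7) holds with $Z^+$ in place of $Z$, and silent clients contribute nothing. Also $I(U;X_{\mathcal N_m}\mid V^*)\le I(U;X)$ and $2n2^{-\ell}\le\delta$. Summing (4) therefore gives
$$I(Z^+;O\mid V^*)\le(\lambda+\delta)Dd+4n\eta.\tag{8}$$

Let $E$ index the $k$ smallest terms of $\iota(V^*)$. By the chain rule and A.1,
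$$I(V^*;X_E\mid X_{-E})\le\sum_{c\in E}I(V^*;X_c\mid X_{-c})\le\delta\,\iota(V^*).$$
Using (3), we get
$$I(Z^+;V^*)\le I(Z^+;X_{-E})+\delta\,\iota(V^*)\le\frac d2\ln\frac{1+\delta}{2\delta}+\frac{128\ell^4\delta}{q\lambda^2}Dd.\tag{9}$$

The PS estimates $Z^+$ with distortion at most $\Delta+\delta$, so $I(Z^+;O)\ge\frac d2\ln\frac{1+\delta}{\Delta+\delta}$. Combining this with (8) and (9), and letting $\eta\to0$,
$$\frac12\ln\frac43\le\frac12\ln\frac{2\delta}{\Delta+\delta}\le D\Big(\frac{128\ell^4\delta}{q\lambda^2}+\lambda+\delta\Big).$$
Put $x=(\ell^4\delta/q)^{1/3}\ge\delta$ and $\lambda=4x$. The right side is then at most $13xD\le13D(3\ell^4\Delta/q)^{1/3}$, which proves the claim. ∎

## Appendix C: Proof of Lemma 2

Set
$$\alpha=\frac\lambda{2\ell},\qquad\kappa=\frac{2\ell}q,\qquad\beta=\frac{\alpha^2}{4\ell\kappa}=\frac{q\lambda^2}{32\ell^4}.$$
Among finite-valued variables generated from $X$, choose $V^*$ within $\eta$ of the supremum of $I(U;V^*)-\frac\beta2\iota(V^*)$. A constant has value zero, so we may require the value to be nonnegative. Then $\iota(V^*)\le2I(U;X)/\beta$, which is (3).

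**Convention.** In the rest of this appendix and in Appendix D, all entropies, mutual informations and influences are conditioned on $V^*$. Every newly generated variable may use $V^*$ as an additional input.

Let $V$ be finite-valued and generated from $X$. Comparing $V^*$ with $(V^*,V)$ gives
$$I(U;V)\le\tfrac\beta2\,\iota(V)+\eta.\tag{10}$$
For $T\subseteq[M]$ and $0\le t\le\ell$, define
$$\Phi_t(T)=\sup\big\{I(U;V,B)-2t\alpha\,I(B;X\mid V)-2t\beta\,\iota(V)\big\}.$$
The supremum is over finite-valued pairs $(V,B)$ generated jointly from $X_T$.

**Lemma 3.** *Let $m\in T$ and $0\le t<\ell$. Form $T'$ by keeping $m$ and keeping each other element of $T$ independently with probability $(1-q)^{1/\ell}$. Then*
$$\mathbb E\,\Phi_{t+1}(T')\le\tfrac12\Phi_t(T)+2\eta.$$

The proof is in Appendix D.

Thinning $\mathcal N_m$ in this way $\ell$ times produces a set distributed as $S_m$. Data processing gives $\Phi_0(\mathcal N_m)\le I(U;X_{\mathcal N_m})$. Hence
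$$\mathbb E\,\Phi_\ell(S_m)\le2^{-\ell}I(U;X_{\mathcal N_m})+4\eta.$$

For each value of $S_m$, take $V$ constant and let $B$ be the possibly erased message of client $m$. Since $S_m$ is independent of $(X,U,V^*)$ and $2\ell\alpha=\lambda$,
$$I(U;O_m)-\lambda I(X;O_m)\le\mathbb E\,\Phi_\ell(S_m).$$
Finally, $O_m$ and $V^*$ are independent given $X$. Removing the conditioning on $V^*$ therefore cannot decrease $I(X;O_m)$, and (4) follows. ∎

## Appendix D: Proof of Lemma 3

*1) A near-optimal pair for $T$.* Choose $(V,B)$, generated from $X_T$, within $\eta$ of the supremum of
$$F(V,B)=I(U;V,B)-(2t+1)\big(\alpha I(B;X\mid V)+\beta\,\iota(V)\big),$$
with $F(V,B)\ge0$. Write $b=I(B;X\mid V)$ and $v=\iota(V)$. The definition of $\Phi_t$ gives
$$\alpha b+\beta v\le F(V,B)+\alpha b+\beta v\le\Phi_t(T).\tag{11}$$
This choice does not depend on $T'$. For $A\subseteq T$, put
$$a(A)=\sum_{c\in A}I(B;X_c\mid X_{A\setminus c},V).$$

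*2) Replacing $B$ by copies.* Fix sets $T'\subseteq A\subseteq T$ and any finite-valued pair $(V',B')$ generated from $X_{T'}$. Write $b'=I(B';X\mid V')$ and $v'=\iota(V')$.

Let $J=\lceil1/\alpha\rceil$. From $(X_A,V)$, generate independent samples $B_1,\dots,B_J$ of the conditional law of $B$ given $(X_A,V)$. Given $(X_A,V)$, the variables $B,B_1,\dots,B_J$ are i.i.d. and independent of $(V',B')$. By exchangeability and the chain rule,
$$\sum_{i=0}^{J-1}I(B';B\mid V,V',B_1,\dots,B_i)=I(B';B_1,\dots,B_J\mid V,V')\le H(B'\mid V')-H(B'\mid X,V')=b'.$$
So for some $i<1/\alpha$, the variables $W=(B_1,\dots,B_i)$ and $\tilde V=(V,W,V')$ satisfy
$$I(B';B\mid\tilde V)\le\alpha b'.\tag{12}$$

For $c\notin A$ we have $I(B_1;X_c\mid X_{-c},V)=0$. For $c\in A$,
$$I(B_1;X_c\mid X_{-c},V)\le H(B_1\mid X_{A\setminus c},V)-H(B_1\mid X_A,V)=I(B;X_c\mid X_{A\setminus c},V).$$
The copies are independent given $(X,V)$, and $V'$ is independent of $(V,W)$ given $X$. By (2) and its conditional form,
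$$\iota(\tilde V)\le v+w+v',\qquad w:=a(A)/\alpha.\tag{13}$$

*3) Using near-optimality.* The pair $(\tilde V,(B,B'))$ is generated from $X_T$. By construction,
$$H(B,B'\mid X,\tilde V)=H(B\mid X,V)+H(B'\mid X,V'),$$
so $I(B,B';X\mid\tilde V)\le b+b'$. From $F(\tilde V,(B,B'))\le F(V,B)+\eta$ and (13), we obtain
$$I(U;B'\mid\tilde V,B)\le I(U;\tilde V,B,B')-I(U;V,B)\le(2t+1)\big(\alpha b'+\beta(w+v')\big)+\eta.\tag{14}$$

The chain rule gives
$$I(U;V',B')\le I(U;\tilde V)+I(B;B'\mid\tilde V)+I(U;B'\mid\tilde V,B).$$
Bound the first term by (10) and (13), the second by (12), and the third by (14). The result is
$$I(U;V',B')\le(2t+2)(\alpha b'+\beta v')+\tfrac12\beta v+2\ell\beta w+2\eta.$$
Take the supremum over $(V',B')$ and use $2\ell\beta/\alpha=\alpha/(2\kappa)$. Whenever $T'\subseteq A\subseteq T$,
$$\Phi_{t+1}(T')\le\tfrac12\beta v+\frac{\alpha}{2\kappa}\,a(A)+2\eta.\tag{15}$$

*4) Averaging over $A$.* Give each element of $T\setminus m$ an independent exponential lifetime of mean one. Let $T_u$ consist of $m$ and the elements alive at time $u$. We may take $T'=T_{u_0}$, where $u_0=-\ell^{-1}\ln(1-q)\ge q/\ell$.

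The function $\varphi(u)=\mathbb E\,I(B;X_{T_u}\mid V)$ takes values in $[0,b]$. Each living element other than $m$ is removed at rate one, so
$$-\varphi'(u)=\mathbb E\sum_{c\in T_u\setminus m}I(B;X_c\mid X_{T_u\setminus c},V).$$
The term $c=m$ of $a(T_u)$ is at most $b$. For $u$ uniform on $[0,u_0]$, it follows that
$$\mathbb E\,a(T_u)\le b/u_0+b\le\kappa b.$$
Use $A=T_u$ in (15) and take expectations. This gives $\mathbb E\,\Phi_{t+1}(T')\le\frac12(\alpha b+\beta v)+2\eta$, and (11) completes the proof. ∎

## Appendix E: Proof of Theorem 3

### Achievability

We use the Berger–Tung theorem as in [16], [17]. Let $(Z,\sigma_1,\dots,\sigma_n)$ be a memoryless Gaussian source, and let $Q_j$ be $\sigma_j$ plus independent Gaussian noise. Suppose that the rates satisfy
$$\sum_{j\in A}R_j>I(\sigma_A;Q_A\mid Q_{A^c})\quad\text{for all nonempty }A\subseteq[n].$$
Then random quantization and binning approach the distortion $\operatorname{mmse}(Z\mid Q)$. The infimum of the sum rate is $I(\sigma;Q)$.

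Take $\sigma_j=\sqrt p\,Z+\sqrt q\,N_j$, with independent standard Gaussians $N_j$, and test-noise variance $\nu$. Then the distortion satisfies $1/\Delta=1+np/(q+\nu)$, and $I(\sigma;Q)=D_n(\Delta)$.

In our network, let client $j$ encode $|S_j|^{-1/2}\sum_{c\in S_j}X_c$. This vector is standard Gaussian for every $S_j$, so one random codebook and binning serve all link states. Given the states, the joint covariance of these vectors and $Z$ converges in probability to the covariance above.

Hence, for a set of states of probability $1-o(1)$, the strict rate inequalities hold and the minimum mean-square error is $\Delta+o(1)$. The PS knows the states and outputs zero outside this set. For fixed $M$ there are finitely many states, so one large $d$ serves them all. Thus $\limsup_M\Delta_M(D)\le\Delta$ whenever $D_n(\Delta)<D$.

### Converse

Condition on $X_1,\dots,X_n$ and on the links among the transmitting clients, and reveal them to everyone. This leaves $M-n$ updates and rescales the distortion by $1-n/M$. We may therefore assume that all indicators $\tau_{jc}=\mathbf 1\{c\in S_j\}$ are i.i.d. Bernoulli$(p)$.

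For random vectors in $\mathbb R^d$, write $\langle P,P'\rangle=\mathbb E[P\cdot P']/d$, with norm $\|\cdot\|$. Put $\Psi=\mathbb E[Z\mid O]$ and $\Delta=\|Z-\Psi\|^2$, so that $\langle\Psi,Z\rangle=\|\Psi\|^2=1-\Delta$. For $A\subseteq[n]$, define
$$\xi_A=M^{-1/2}\sum_c\prod_{j\in A}(\tau_{jc}-p)\,X_c,\qquad\xi_j=\xi_{\{j\}}.$$

Fix an integer $K$. Below, $\varepsilon$ denotes any quantity of absolute value at most $O(K^{-1/2})+o(1)$ as $M\to\infty$. These bounds are uniform over $d$ and the code, and the constants may depend on $n$, $q$ and $D$.

*1) A linear constraint on $\Psi$.* We first show that $\langle\Psi,\xi_A\rangle=\varepsilon$ when $|A|\ge2$. The counting argument is of the type used in [19].

Choose two clients in $A$, and draw $K$ independent received sets for each. This produces $K^2$ runs $(\Psi^{ab},\xi_A^{ab})$ on the same $X$, whose messages together have entropy at most $KDd$.

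Let $\hat X$ be the conditional mean of $X$ given all these states and messages. A law with mean $\mu$ has divergence at least $|\mu|^2/2$ from the standard Gaussian. Given the states, we therefore have $\mathbb E|\hat X|^2\le2KDd$. By Jensen's inequality, we also have $\mathbb E|\Psi^{ab}|^2\le d$ given the states.

Write $\xi_A^{ab}=\sum_cu_c^{ab}X_c$. The $K^2\times K^2$ Gram matrix $\Sigma$ of the vectors $u^{ab}$ has bounded entries and converges in probability to $(pq)^{|A|}I$. By Cauchy–Schwarz,
$$K^2|\langle\Psi,\xi_A\rangle|=\frac1d\Big|\mathbb E\sum_{a,b}\Psi^{ab}\cdot\sum_cu_c^{ab}\hat X_c\Big|\le K\sqrt{2KD}\;\mathbb E\|\Sigma\|_{\rm op}^{1/2},$$
which proves the claim.

Next, since $1-(\tau-p)/q=(1-\tau)/q$,
$$\sum_{A\subseteq[n]}(-1/q)^{|A|}\xi_A=q^{-n}M^{-1/2}\sum_c\prod_j(1-\tau_{jc})X_c.$$
The right side involves only updates that no transmitting client heard, so it is orthogonal to $\Psi$. As $\xi_\emptyset=Z$, we get
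$$q(1-\Delta)=\sum_j\langle\Psi,\xi_j\rangle+\varepsilon.\tag{16}$$

*2) Decoupling the clients.* This step and the next adapt the estimation approach of [20]. Let $V_t$ consist of $Z$ and $t$ further runs on $X$ with fresh link states. The quantity $\sum_j\|\mathbb E[\xi_j\mid O_j,V_t]\|^2$ is nondecreasing in $t$ and at most $n$. Choose $t<K$ such that it increases by at most $n/K$ from $t$ to $t+1$. Put
$$e_j=\mathbb E[\xi_j\mid O_j,V_t],\qquad\tilde e_j=\mathbb E[\xi_j\mid O,V_t],\qquad\rho=\frac{\sum_j\|\tilde e_j\|^2}{npq}\in[0,1].$$

Jointly with $(\xi_j,O_j,V_t)$, the other clients' observations are distributed as part of run $t+1$. Hence $\|\tilde e_j\|\le\|\mathbb E[\xi_j\mid O_j,V_{t+1}]\|$, and
$$\sum_j\|\tilde e_j-e_j\|^2=\sum_j\big(\|\tilde e_j\|^2-\|e_j\|^2\big)\le n/K.$$
For $k\ne j$, the set $S_k$ is independent of $(X,O_j,V_t)$, so $\langle e_j,\xi_k\rangle=0$. It follows that
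$$\langle\tilde e_j,\tilde e_k\rangle=\langle\tilde e_j,\xi_k\rangle=\langle\tilde e_j-e_j,\xi_k\rangle=\varepsilon.$$

The vector $\Psi-(1-\Delta)Z$ is a function of $(O,V_t)$ and has squared norm $\Delta(1-\Delta)$. Also $\langle Z,\xi_j\rangle=0$. So (16) and Cauchy–Schwarz give
$$q(1-\Delta)=\Big\langle\Psi-(1-\Delta)Z,\sum_j\tilde e_j\Big\rangle+\varepsilon\le\sqrt{\Delta(1-\Delta)(npq\rho+\varepsilon)}+\varepsilon.\tag{17}$$

*3) Bounding the rate.* Let $S$ and $Y$ collect the states and the messages. Then
$$Dd\ge H(Y\mid S)=I(Z;Y\mid S)+H(Y\mid S,Z)\ge\frac d2\ln\frac1\Delta+H(Y\mid S,V_t).$$
Let $\xi^+$ be $(\xi_1,\dots,\xi_n)$ plus independent Gaussian noise of variance $\gamma>0$ per coordinate. With $h$ denoting differential entropy,
$$H(Y\mid S,V_t)\ge h(\xi^+\mid S,V_t)-h(\xi^+\mid O,V_t).$$
The maximum-entropy bound gives
$$h(\xi^+\mid O,V_t)\le\frac{nd}2\ln\big(2\pi e(pq(1-\rho)+\gamma)\big).$$

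To bound the other term, draw $K^2$ copies of $(S,\xi^+)$ on the same $X$, with fresh states and noise. Given these states and $Z$, the $d$ coordinates are i.i.d. Gaussian vectors of dimension $nK^2$. Their covariance is bounded, is at least $\gamma I$, and converges in probability to $(pq+\gamma)I$. Conditioning on the rest of $V_t$ lowers the joint entropy of the copies by at most $KDd$. Subadditivity now gives
$$h(\xi^+\mid S,V_t)\ge\frac{nd}2\ln\big(2\pi e(pq+\gamma)\big)-d\big(D/K+o(1)\big).$$
For each fixed $\gamma$, we conclude that
$$D\ge\frac12\ln\frac1\Delta+\frac n2\ln\frac{pq+\gamma}{pq(1-\rho)+\gamma}-\varepsilon.\tag{18}$$

*4) Passing to the limit.* Take codes whose distortions tend to $\Delta_0=\liminf_M\Delta_M(D)\ge e^{-2D}$. Let $M\to\infty$ and then $K\to\infty$, along subsequences on which $\rho$ converges, and call the final limit $\rho_0$. Inequality (17) gives
$$\rho_0\ge\frac q{np}\Big(\frac1{\Delta_0}-1\Big).$$
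Letting $\gamma\to0$ in (18) gives $\rho_0<1$ and
$$D\ge\frac12\ln\frac1{\Delta_0}-\frac n2\ln(1-\rho_0)\ge D_n(\Delta_0).$$
Since $D_n$ is continuous and strictly decreasing, this matches the achievability bound. ∎
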